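\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{assumption}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\plim}{plim}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Tn}{\mathscr{T}_n}
\newcommand{\V}{\mathscr{V}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A short proof of the limit theorem for a specification test under spatial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gupta and Qu (2024) test a parametric regression against a series alternative when the errors form a spatial linear process with a growing number of covariance parameters. Their main theorem gives a standard normal null limit, consistency and local power. We derive all three conclusions from one expansion of the statistic and one differential equation for a characteristic function. No martingale theory or central limit theorem for quadratic forms is used. The theorem is false as printed, so we add three conditions and show by counterexample that none can be deleted. The conclusions and the permitted growth rates are unchanged.
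\end{abstract}

\section{Introduction}

Series specification tests compare a parametric fit with a fit on $p$ basis functions, where $p$ grows with the sample size $n$. Hong and White (1995) developed such a test for independent data. Gupta and Qu (2024), henceforth GQ, adapted it to the cross-sectional linear processes of Robinson (2011), with a covariance matrix estimated by quasi maximum likelihood. Their main result, Theorem 4.4, states that the statistic is asymptotically standard normal under the null, diverges under fixed alternatives, and has a shifted normal limit under local ones.

Their proof establishes consistency of the covariance estimator, quotes a rate for it, reduces the statistic to a quadratic form $\sum_{s,k}v_{sk}\varepsilon_s\varepsilon_k$, and applies a martingale central limit theorem (CLT) to a truncation of that form. The martingale approach is also used by Kelejian and Prucha (2001), Delgado and Robinson (2015) and, recently, Koles\'ar, Min, Wang and Zhang (2026). It leads to the one-sided sums $\sum_{k<s}v_{sk}\varepsilon_k$, whose contribution GQ bound entry by entry. This calls for summable coefficients, eighth moments and $p^3/n\to0$. Similar conditions reappear in Gupta, Qu, Srisuma and Zhang (2025).

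Our proof has three steps. Comparing the likelihood at its optimum with its value at the truth gives consistency and a rate together. A single expansion then treats the null, local alternatives and fixed alternatives at once. Finally, the CLT uses the two-sided sums $\sum_{k\ne s}v_{sk}\varepsilon_k$. Their squares add up to another quadratic form, so one variance bound replaces the entrywise calculations. This last step needs no truncation, no summability and no relation between $p$ and $n$. The only non-elementary result we quote is Talagrand's (1996) convex concentration inequality, which supplies uniformity in the covariance parameter.

The tools are not new. Normal limits for quadratic forms with small spectral norm are given by de Jong (1987), G\"otze and Tikhomirov (1999, 2002), Bhansali, Giraitis and Kokoszka (2007) and Privault and Serafin (2022). The off-diagonal part can also be treated by Lindeberg replacement, as in Rotar' (1979). None of these results addresses estimation of the covariance. The differential equation is Tikhomirov's (1980) form of the method of Stein (1972), and two-sided sums are familiar in that literature, see Chatterjee (2008). The likelihood comparison is the usual basic inequality of M-estimation (van de Geer, 2000). Dicker and Erdogdu (2017) apply uniform concentration of quadratic forms to variance components with sub-Gaussian errors. Our contribution is a short, complete argument for the feasible test, together with a correction of its hypotheses.

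A correction is unavoidable, because three steps in GQ do not follow from their assumptions. They bound the rows of $\Sigma^{-1}\Psi$ uniformly using only first moments. They take a rate from Robinson (1988) without assuming curvature of the likelihood. They also pass from Chebyshev's inequality at a fixed parameter to a supremum over parameters. Assumptions R.13*, R.7* and R.5* below repair these steps, in that order. Given the others, R.13* is necessary and sufficient for the null limit. Assumption R.5* is automatic if there are $o(n^{1/3}/\log n)$ covariance parameters.

Sections 2 and 3 describe the model and the statistic. Section 4 states the results, Section 5 gives the counterexamples and Section 6 concludes. Proofs of the results in Section 4 are in the appendices. Theorems and assumptions are numbered as their counterparts in GQ, and an asterisk marks an added assumption.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $|A|$ for the determinant of a matrix $A$. Positive constants $c$ and $C$ may change between occurrences, but depend on neither $n$ nor the regressors. Bounds in assumptions are uniform in all indices. We abbreviate `with probability approaching one' to w.p.a.1.

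\section{Setup}

The model is
\[
y_i=\theta_0(x_i)+u_i,\qquad u_i=\sum_{s=1}^\infty b_{is}\varepsilon_s,\qquad i=1,\dots,n.
\]
The $\varepsilon_s$ are independent with mean zero and variance $\sigma_0^2$, and are independent of $x=(x_1,\dots,x_n)$. Both $x$ and the nonrandom matrix $B=(b_{is})$ may depend on $n$. We have $BB'=\Sigma=\Sigma(\gamma_0)$ for a known function $\Sigma(\cdot)$ and an unknown $\gamma_0$ in a compact set $\Gamma\subset\mathbb{R}^{d_\gamma}$, where $d_\gamma$ may diverge. GQ use compactness to cover $\Gamma$ by a number of small balls that they treat as fixed. We need only that its diameter is at most $n^C$.

The null hypothesis is
\[
H_0:\ \theta_0(x_i)=f(x_i,\alpha_0)\ \text{a.s., for some }\alpha_0\in\mathcal{A},
\]
where $f$ is known and $\mathcal{A}$ has fixed dimension. We also write $\theta_0$ and $f(x,\alpha)$ for the $n$-vectors of values at $x_1,\dots,x_n$, and treat other functions of $x_i$ in the same way.

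\section{Test statistic}

Let $\Psi$ be the $n\times p$ matrix whose $i$-th row $\psi_i'$ contains the basis functions at $x_i$, and write $\theta_0=\Psi\beta_0+e$.

\begin{assumption}{R.1}
$\sup_i\E e^2(x_i)=O(p^{-2\mu})$ for some $\mu>0$.
\end{assumption}

This is display (3.2) of GQ, the only form in which they use their approximation condition. Let $(\hat\beta,\hat\sigma^2,\hat\gamma)$ minimize
\begin{equation}\label{lik}
n\log\sigma^2+\log|\Sigma(\gamma)|+\sigma^{-2}(y-\Psi\beta)'\Sigma(\gamma)^{-1}(y-\Psi\beta)
\end{equation}
over $\mathbb{R}^p\times(0,\infty)\times\Gamma$, and put $\hat\theta=\Psi\hat\beta$. The parametric fit uses an estimator $\hat\alpha$.

\begin{assumption}{R.2}
$\hat\alpha-\alpha^*=O_p(n^{-1/2})$ for a nonrandom sequence $\alpha^*$, equal to $\alpha_0$ under $H_0$.
\end{assumption}

With $\hat v=\hat\theta-f(x,\hat\alpha)$ and $\hat u=y-f(x,\hat\alpha)$, the test rejects for large values of
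\[
\Tn=\frac{n\hat m_n-p}{\sqrt{2p}},\qquad n\hat m_n=\hat\sigma^{-2}\hat v'\Sigma(\hat\gamma)^{-1}\hat u .
\]

\section{Asymptotic theory}

The growth conditions are exactly those of GQ's Theorem 4.4:
\begin{equation}\label{rates}
\frac1p+\frac{p^3}{n}+\frac{p\,d_\gamma^2}{n}+\frac{\sqrt n}{p^{\mu+1/4}}\longrightarrow0 .
\end{equation}

\subsection{Consistency and rate of $\hat\gamma$}

\begin{assumption}{R.3}
The eigenvalues of $\Sigma(\gamma)$ lie in $[c,C]$ for all $\gamma\in\Gamma$.
\end{assumption}

\begin{assumption}{R.4}
The $\varepsilon_s$ have common third and fourth moments $\mu_3,\mu_4$, and $\E\varepsilon_s^8\le C$.
\end{assumption}

\begin{assumption}{R.5}
$\|\Sigma(\gamma_1)-\Sigma(\gamma_2)\|\le C\|\gamma_1-\gamma_2\|$ for all $\gamma_1,\gamma_2\in\Gamma$.
\end{assumption}

\begin{assumption}{R.8}
$\Psi$ has rank $p$ w.p.a.1.
\end{assumption}

Here R.4 combines the moment conditions in GQ's R.4 and R.12, and omits their summability condition. Assumption R.5 is the mean value inequality that GQ draw from a bounded Fr\'echet derivative, and R.8 is weaker than their eigenvalue bounds. Now define
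\[
\rho(\gamma)=\frac{n^{-1}\tr(\Sigma(\gamma)^{-1}\Sigma)}{|\Sigma(\gamma)^{-1}\Sigma|^{1/n}} .
\]

\begin{assumption}{R.7*}
$\log\rho(\gamma)\ge c\min\{1,\|\gamma-\gamma_0\|^2\}$ for all $\gamma\in\Gamma$.
\end{assumption}

\begin{assumption}{R.5*}
Either (a) $(d_\gamma\log n)^3/n\to0$, or (b) there is a linear map $D\Sigma$ into the symmetric matrices, of norm at most $C$, such that
\[
\|\Sigma(\gamma)-\Sigma-D\Sigma(\gamma-\gamma_0)\|\le C\|\gamma-\gamma_0\|^2\qquad\text{for all }\gamma\in\Gamma .
\]
\end{assumption}

Outside a fixed neighborhood of $\gamma_0$, R.7* is GQ's identification condition R.7. Inside, it plays the part of a nonsingular information matrix. Condition R.5*(b) holds if $\Gamma$ is convex and the Fr\'echet derivative is bounded and Lipschitz.

It is convenient to standardize by the true covariance. Put $\lambda=\sigma_0^2/\sigma^2$, $\tau=(\gamma',\lambda)'$, $\tau_0=(\gamma_0',1)'$ and
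\[
z=\sigma_0^{-1}\Sigma^{-1/2}u,\qquad K(\tau)=\lambda\Sigma^{1/2}\Sigma(\gamma)^{-1}\Sigma^{1/2},\qquad\Delta(\tau)=K(\tau)-I_n .
\]
Write $\hat K$ and $\hat\Delta$ for the values at $\hat\tau$.

\begin{theorem}\label{thm:est}
Let Assumptions R.1, R.3--R.5, R.8, R.5*, R.7* and (\ref{rates}) hold. Then
\[
\|\hat\tau-\tau_0\|+\|\hat\Delta\|=o_p(p^{-1/2})\qquad\text{and}\qquad\|A\hat\Delta z\|=o_p(1)
\]
for any matrices $A=A_n(x)$ with $n$ columns, $\|A\|\le1$ and $\|A\|_F^2\le p$.
\end{theorem}

\subsection{Asymptotic properties of the test statistic}

\begin{assumption}{R.10}
W.p.a.1, each $f(x_i,\cdot)$ is twice differentiable on the segment from $\alpha^*$ to $\hat\alpha$. On that segment $\|\partial f/\partial\alpha\|^2$ and $\|\partial^2f/\partial\alpha\partial\alpha'\|$ are at most $D_i=D_n(x_i)$, where $\E D_i\le C$.
\end{assumption}

Define
\[
\V=(v_{sk})=B'\Sigma^{-1}\Psi(\Psi'\Sigma^{-1}\Psi)^{-1}\Psi'\Sigma^{-1}B,\qquad
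G=\sigma_0^{-1}\|\Sigma^{-1/2}(\theta_0-f(x,\alpha^*))\| .
\]
The matrix $\V$ is an orthogonal projection of rank $p$ on $\ell^2$, and $G$ measures misspecification. The next result holds whether or not $H_0$ is true.

\begin{theorem}\label{thm:exp}
Under the conditions of Theorem \ref{thm:est} and Assumptions R.2 and R.10,
\[
n\hat m_n=\sigma_0^{-2}\varepsilon'\V\varepsilon+G^2+o_p(\sqrt p+G^2).
\]
\end{theorem}

For the leading term, set
\[
Z_n=\frac{\sigma_0^{-2}\varepsilon'\V\varepsilon-p}{\sqrt{2p}},\qquad
\omega^2=1+\Big(\frac{\mu_4}{\sigma_0^4}-3\Big)\frac1{2p}\sum_sv_{ss}^2 .
\]

\begin{assumption}{R.13*}
$\omega^2\overset{p}{\to}1$.
\end{assumption}

This combination of kurtosis and leverage is familiar from tests with many restrictions, see Calhoun (2011).

\begin{theorem}\label{thm:clt}
Let Assumption R.4 hold, with sixth moments in place of eighth. If $\V$ is any orthogonal projection of rank $p$ determined by $x$, then
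\[
\big|\E\{\exp(\ii tZ_n)\mid x\}-\exp(-\omega^2t^2/2)\big|\le C(t^2+|t|^3)/\sqrt p,\qquad t\in\mathbb{R}.
\]
Consequently, as $p\to\infty$, $Z_n\overset{d}{\to}N(0,1)$ if and only if Assumption R.13* holds.
\end{theorem}

Thus the conclusion of GQ's Theorem 4.3 is proved in every case in which it is true. Their proof works with a uniform $O_p(p/n)$ bound on the entries of $\Sigma^{-1}\Psi(\Psi'\Sigma^{-1}\Psi)^{-1}\Psi'\Sigma^{-1}$. With bounded column sums of $B$, that bound gives $\sup_sv_{ss}=O_p(p/n)$ and hence R.13*. For a primitive condition, it is enough to raise the exponent in their R.13, $\E|\psi_{ij}|\le C$, above two.

\begin{proposition}\label{prop:lev}
Let Assumption R.3 hold, $p/n\to0$ and $\|(\Psi'\Psi)^{-1}\|=O_p(1/n)$. Suppose $B$ and $\Sigma^{-1}$ have uniformly bounded absolute row and column sums. If $\E|\psi_{ij}|^{2+\epsilon}\le C$ for some $\epsilon>0$, then Assumption R.13* holds.
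\end{proposition}

The local alternatives are $H_\ell: f(x,\alpha^*)=\theta_0+p^{1/4}n^{-1/2}h$, for which we put $\varkappa=(\sqrt2\sigma_0^2)^{-1}\plim n^{-1}h'\Sigma^{-1}h$. As in GQ's proof of consistency, a fixed alternative $H_1$ means that $n^{-1}\|\theta_0-f(x,\alpha^*)\|^2$ is bounded away from zero in probability. Mere failure of $H_0$ at each $n$ would not exclude $H_\ell$.

\begin{theorem}\label{thm:main}
Under the conditions of Theorem \ref{thm:exp} and Assumption R.13*:
\begin{enumerate}
\item[(1)] $\Tn\overset{d}{\to}N(0,1)$ under $H_0$;
\item[(2)] $\Pr(\Tn>C_n)\to1$ under $H_1$, for any nonrandom $C_n=o(n/\sqrt p)$;
\item[(3)] $\Tn\overset{d}{\to}N(\varkappa,1)$ under $H_\ell$.
\end{enumerate}
\end{theorem}

\section{The added assumptions cannot be deleted}

This section is not used in the proofs. In each example $y_i=u_i=\varepsilon_i$, $\sigma_0^2=1$, $\gamma_0=0$ and $\theta_0=f=0$, so $H_0$ holds and $e=0$. Each satisfies all conditions of Theorem \ref{thm:main} except one, and violates its part (1). The first two also satisfy GQ's printed assumptions.

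\subsection{Concentrated leverage}

Let $n=p^4$, let $x$ be a uniformly random permutation of $(1,\dots,n)$, and put $\psi_{ij}=\sqrt n\,\mathbf 1(x_i=j)$. Then $\Psi'\Psi=nI_p$ and $\E\psi_{ij}^2=1$, but $\V$ is diagonal. If the $\varepsilon_s$ are random signs, then $Z_n=0$ identically. For any covariance model satisfying our assumptions, Theorem \ref{thm:exp} gives $\Tn\overset{p}{\to}0$. So R.13* cannot be deleted, and Proposition \ref{prop:lev} fails for $\epsilon=0$.

\subsection{A flat likelihood}

Let $p<n$ be powers of two, and split the sample into $p$ consecutive groups of equal size. For $i$ in group $g$, let $\psi_i'$ be row $g$ of a $p\times p$ Hadamard matrix. Then $|\psi_{ij}|=1$, $\Psi'\Psi=nI_p$, and the projection $P$ onto the columns of $\Psi$ averages within groups. Define orthonormal vectors $\delta_1,\dots,\delta_{n/2}$ by $\delta_j'u=(u_{2j-1}-u_{2j})/\sqrt2$. They satisfy $P\delta_j=0$.

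Take $n=p^4$, Gaussian errors, $\Pi=\sum_j\delta_j\delta_j'$ and
\[
\Sigma(\gamma)=\exp(\gamma P+2\gamma^6\Pi),\qquad\Gamma=[-1,1].
\]
Since $\rho(\gamma)\to\cosh(\gamma^6)$ uniformly, GQ's R.7 holds. After minimizing over $\beta$ and $\sigma^2$, the criterion (\ref{lik}) exceeds its value at $\gamma=0$ by
\[
p\gamma+n\log\{b\exp(-\gamma^6)+(1-b)\exp(\gamma^6)\},\qquad
b=\frac{\|\Pi u\|^2}{\|(I_n-P)u\|^2}=\frac12+O_p(n^{-1/2}).
\]
The second term is everywhere at least $(n/2)\log\{4b(1-b)\}=O_p(1)$, and it is $O_p(1)$ at $\gamma=-n^{-1/12}$. Hence $\hat\gamma\le-n^{-1/12}/2$ w.p.a.1. Also $\hat\sigma^2\le\|u\|^2/n$, so
\[
n\hat m_n=\exp(-\hat\gamma)\,u'Pu/\hat\sigma^2\ge(1+n^{-1/12}/2)\{p+O_p(\sqrt p)\}.
\]
As $\sqrt p\,n^{-1/12}=n^{1/24}$, we get $\Tn\overset{p}{\to}\infty$. So R.7* cannot be weakened to R.7.

\subsection{Many parameters without smoothness}

Keep the Hadamard design, with $n$ a power of $2^{100}$, $p=n^{0.03}$, $k=n^{0.48}$ and $m=n/(4k)$. Let the errors be standardized Student $t_9$ variables. Split the $\delta_j$ into $2k$ consecutive blocks of size $m$. For $l\le k$, let $\Pi_l$ be the sum of $(-1)^j\delta_j\delta_j'$ over block $l$. The candidate inverse covariance matrices are $I_n$ and
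\[
I_n+r\Big(\sum_{l\le k}\eta_l\Pi_l+aw'+wa'\Big),\qquad r=c_0\sqrt{k/n},\qquad a=n^{-1/2}(1,\dots,1)' .
\]
Here $\eta_l=\pm1$, and $\sqrt k\,w$ is a sum of one $\delta_j$ from each of the last $k$ blocks. These $(2m)^k$ matrices all have trace $n$ and determinant $(1-r^2)^{n/8+1}$. Index them by points of norm $r$ at mutual distance at least $r/2$, which a volume argument provides in dimension $d_\gamma=O(k\log n)$. Let $\Gamma$ be the finite set consisting of these points and the origin. Then R.3, R.5, R.7* and (\ref{rates}) hold.

Away from the origin, the weighted residual sum of squares is
\[
\|(I_n-P)u\|^2+r\sum_l\eta_lu'\Pi_lu-r^2(w'u)^2 .
\]
By the classical CLT, each $|u'\Pi_lu|$ exceeds $\sqrt m$ with probability at least $c$, independently across blocks. So $\sum_l|u'\Pi_lu|\ge c\sqrt{nk}$ w.p.a.1. Relative to the origin, the best signs therefore change the concentrated criterion by at most $-cr\sqrt{nk}+nr^2$, which is negative for small $c_0$. Thus w.p.a.1 $\hat\gamma\ne0$, and the selected $\hat w$ maximizes $|w'u|$.

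The block maxima of $\delta_j'u$ are independent, are all nonnegative w.p.a.1, and each exceeds $m^{1/9}$ with probability at least $c$. Hence $r|\hat w'u|\ge cr\sqrt k\,m^{1/9}\ge p$ w.p.a.1. Since $\hat\sigma^2\le2\|u\|^2/n$,
\[
n\hat m_n=\|Pu+r(\hat w'u)a\|^2/\hat\sigma^2\ge cp^2\qquad\text{w.p.a.1}.
\]
So $\Tn\overset{p}{\to}\infty$, and R.5* cannot be deleted. We do not claim that the threshold in R.5*(a) is sharp.

\section{Conclusion}

Covariance estimation affects the test only through the two bounds of Theorem \ref{thm:est}. Once these hold, the null distribution is that of a projection of independent variables, whose characteristic function can be approximated directly. GQ's extensions to spatially lagged responses and nonparametric weights lead to the same quadratic form, so Theorem \ref{thm:clt} applies there too. We have not treated the estimation steps of those extensions, or the bootstrap.

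\appendix
\section{Proofs of theorems and propositions}

We work on the event that $\Psi$ has rank $p$, and take expectations involving $\varepsilon$ conditionally on $x$. Put $\xi=\varepsilon/\sigma_0$ and $U=\Sigma^{-1/2}B$, so that $z=U\xi$ and $UU'=I_n$. For a symmetric trace-class matrix $F$,
\[
\xi'F\xi-\tr F=\sum_sF_{ss}(\xi_s^2-1)+2\sum_{s<k}F_{sk}\xi_s\xi_k
\]
is an orthogonal series in $L^2$. Thus, for $A$ and $F$ determined by $x$,
\begin{equation}\label{mom}
\E\|A\xi\|^2=\|A\|_F^2,\qquad\E(\xi'F\xi-\tr F)^2\le C\|F\|_F^2 .
\end{equation}
Both relations also hold with $z$ in place of $\xi$, because $UU'=I_n$.

In the first two proofs we multiply $y$, $\theta_0$, $e$, $\Psi$ and $f(x,\alpha)$ by $\sigma_0^{-1}\Sigma^{-1/2}$ without renaming them. Let $P$ be the orthogonal projection onto the columns of the new $\Psi$. Then
\[
y=\Psi\beta_0+e+z,\qquad n\hat m_n=\hat v'\hat K\hat u,\qquad z'Pz=\xi'\V\xi,
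\]
and (\ref{lik}) is a constant plus $-\log|K|+(y-\Psi\beta)'K(y-\Psi\beta)$. By (\ref{mom}), R.1 and (\ref{rates}),
\[
\|z\|^2/n\overset{p}{\to}1,\qquad\|Pz\|=O_p(\sqrt p),\qquad\|e\|=o_p(p^{1/4}).
\]
Finally, put $d=d_\gamma+1$ and $N=n^{1/4}(d\log n)^{3/4}$. Then $N=o(n)$ by (\ref{rates}).

\begin{proof}[Proof of Theorem \ref{thm:est}]
Let $w=z+e$. By R.3, $\hat\sigma^2$ lies between two constant multiples of $\|(I_n-P)w\|^2/n$, which tends to one in probability. So w.p.a.1 $\hat\tau\in T=\Gamma\times[c,C]$. On $T$, the matrix $K$ is Lipschitz in $\tau$ and has eigenvalues in $[c,C]$. Put $r=\min\{1,\|\hat\tau-\tau_0\|\}$, so that $\|\hat\Delta\|\le Cr$. Lemma \ref{lem} applied to $A\Delta(\tau)$ gives
\begin{equation}\label{lin}
\|A\hat\Delta z\|=O_p(\sqrt{p+N})\,(r+1/n).
\end{equation}

With $a=n^{-1}\tr\hat K$ we have $|a-\hat\lambda|\le C\|\hat\gamma-\gamma_0\|$ and $a-1-\log a\ge c(a-1)^2$. Hence, by R.7*,
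\[
\tr\hat\Delta-\log|\hat K|=n\{a-1-\log a+\log\rho(\hat\gamma)\}\ge cnr^2 .
\]
On the other hand, $y-\Psi\hat\beta=w-b$ for some $b$ in the range of $P$, and the criterion at $(\hat\beta,\hat\tau)$ is at most its value at $(\beta_0,\tau_0)$. Therefore
\[
-\log|\hat K|\le w'w-(w-b)'\hat K(w-b)\le-w'\hat\Delta w+C\|P\hat Kw\|^2,
\]
where we used $2b'\hat Kw-c\|b\|^2\le C\|P\hat Kw\|^2$. Now $w'\hat\Delta w-z'\hat\Delta z=O_p(\sqrt{np})r$, and (\ref{lin}) with $A=P$ gives $\|P\hat Kw\|^2=O_p(p)+o_p(n)r^2$. Combining these facts,
\begin{equation}\label{basic}
\{c-o_p(1)\}nr^2\le|z'\hat\Delta z-\tr\hat\Delta|+O_p(\sqrt{np})\,r+O_p(p).
\end{equation}
By Lemma \ref{lem}, the first term on the right is $O_p(\sqrt{nN})r+o_p(1)$. Thus $nr^2=O_p(p+N)$, and in particular $r=\|\hat\tau-\tau_0\|$ w.p.a.1.

Under R.5*(a) we have $(p+N)^2/n\to0$. Hence $(p+N)r^2=o_p(1)$, which with (\ref{lin}) proves both claims.

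Under R.5*(b), the identity $S^{-1}=I_n-(S-I_n)+(S-I_n)^2S^{-1}$, applied to $S=\Sigma^{-1/2}\Sigma(\gamma)\Sigma^{-1/2}$, gives
\[
\Delta(\tau)=\sum_{j=1}^d(\tau_j-\tau_{0j})K_j+R(\tau),\qquad\|K_j\|\le C,\qquad\|R(\tau)\|\le C\|\tau-\tau_0\|^2,
\]
with $K_j$ and $R$ symmetric and $R$ Lipschitz. Apply Cauchy--Schwarz and (\ref{mom}) to the sum, and Lemma \ref{lem} to $R$. The first term on the right of (\ref{basic}) is then $O_p(\sqrt{nd})r+o_p(n)r^2+o_p(1)$, so $nr^2=O_p(d+p)$. Similarly,
\[
\|A\hat\Delta z\|\le r\Big(\sum_j\|AK_jz\|^2\Big)^{1/2}+Cr^2\|z\|=O_p(\sqrt{dp})\,r+O_p(\sqrt n)\,r^2 .
\]
Both claims follow, because (\ref{rates}) and $2dp^2\le d^2p+p^3$ imply that $dp(d+p)$ and $(d+p)^2$ are $o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Let $\ell=p^{1/4}+G$. Call a random vector \emph{tame} if it equals $A'b$, where $A$ is determined by $x$, $\|A\|_F=O_p(1)$ and $\|b\|=O_p(\ell)$. Tameness is preserved by addition (stack the matrices), and by multiplication by a matrix of bounded norm determined by $x$. If $a$ is tame, then (\ref{mom}) and Theorem \ref{thm:est}, applied to $A/\|A\|_F$, give
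\begin{equation}\label{tame}
\|a\|+|a'z|+|a'\hat Kz|=O_p(\ell).
\end{equation}

Before standardization, R.10 gives $f(x_i,\hat\alpha)-f(x_i,\alpha^*)=J_i'(\hat\alpha-\alpha^*)+D_i\zeta_i$, where $J_i$ is the gradient at $\alpha^*$ and $|\zeta_i|\le\|\hat\alpha-\alpha^*\|^2$. In vector form,
\[
f(x,\hat\alpha)-f(x,\alpha^*)=\frac{1}{\sqrt n}\big[J,\ \mathrm{diag}(D_i^{1/2})\big]\cdot\sqrt n\begin{pmatrix}\hat\alpha-\alpha^*\\(D_i^{1/2}\zeta_i)_{i\le n}\end{pmatrix}.
\]
Both factors have Frobenius norm $O_p(1)$, since $\sum_iD_i=O_p(n)$. Vectors of norm $O_p(\ell)$ determined by $x$ are also tame. Hence $g=\theta_0-f(x,\hat\alpha)$ and $\bar e=(I_n-P)e$ are tame, with $\|g\|=G+O_p(1)$ and $\|\bar e\|=o_p(\ell)$.

The vector $\eta=\hat\theta-Py$ lies in the range of $P$. The normal equations $P\hat K(y-\hat\theta)=0$ and Theorem \ref{thm:est} give
\[
c\|\eta\|\le\|P\hat K\eta\|=\|P\hat\Delta(z-Pz+\bar e)\|=o_p(1).
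\]
Now $\hat v=(Pz+\eta)+(g-\bar e)$ and $\hat u=z+g$. Since $\ell^2\ge\sqrt p\to\infty$, Theorem \ref{thm:est} and (\ref{tame}) yield
\begin{align*}
(Pz+\eta)'\hat K\hat u&=(Pz+\eta)'(Pz+Pg+P\hat\Delta z+P\hat\Delta g)=z'Pz+o_p(\ell^2),\\
(g-\bar e)'\hat K\hat u&=(g-\bar e)'\hat Kg+O_p(\ell)=G^2+o_p(\ell^2).
\end{align*}
Adding the two lines proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Put $q=\sqrt{2p}$, $m_j=\E\xi_s^j$ for $j=3,4$, and
\[
L_s=\sum_{k\ne s}v_{sk}\xi_k,\qquad X_s=\xi_sL_s+v_{ss}(\xi_s^2-1),\qquad Y_s=X_s+\xi_sL_s .
\]
Then $qZ_n=\sum_sX_s$ in $L^2$, and $qZ_n-Y_s$ does not involve $\xi_s$. If $\E_s$ integrates over $\xi_s$ alone, then
\[
\E_sX_s=0,\qquad Q_s:=\E_s(X_sY_s)=2L_s^2+3m_3v_{ss}L_s+(m_4-1)v_{ss}^2 .
\]
As $\V$ is a projection, $\sum_kv_{sk}^2=v_{ss}\le1$ and $\sum_sv_{ss}=p$. So $\E L_s^4\le Cv_{ss}^2$, and $X_s$ and $Y_s$ have $L^3$ norms at most $Cv_{ss}^{1/2}$. By H\"older's inequality,
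\[
\E|X_sY_s^2|+\E|Q_sY_s|\le Cv_{ss}.
\]

Write $\chi=\exp(\ii tZ_n)$ and $\chi_s=\exp\{\ii t(Z_n-Y_s/q)\}$. Expand $\chi=\chi_s(1+\ii tY_s/q)+O(t^2Y_s^2/q^2)$, integrate over $\xi_s$, and then replace $\chi_s$ by $\chi$ using $|\chi-\chi_s|\le|tY_s|/q$. This gives
\[
\E(X_s\chi)=\frac{\ii t}{q}\,\E(Q_s\chi)+O(t^2v_{ss}/q^2).
\]
Summing over $s$, with $\phi(t)=\E\chi$ and $Q=\sum_sQ_s$, we obtain
\[
\phi'(t)=-tq^{-2}\,\E(Q\chi)+O(t^2/\sqrt p).
\]

Let $\V_0$ be $\V$ with its diagonal set to zero, and let $v=(v_{ss})_{s\ge1}$. Then
\[
Q=2\xi'\V_0^2\xi+3m_3v'\V_0\xi+(m_4-1)\|v\|^2,\qquad\|\V_0\|\le2,\qquad\|\V_0\|_F^2+\|v\|^2=p .
\]
By (\ref{mom}), $Q$ has mean $q^2\omega^2\ge0$ and variance at most $Cp$. Hence
\[
|\phi'(t)+\omega^2t\,\phi(t)|\le C(|t|+t^2)/\sqrt p .
\]
Integrating the derivative of $\phi(t)\exp(\omega^2t^2/2)$ from $0$ to $t$ proves the stated bound.

It follows that $Z_n\overset{d}{\to}N(0,1)$ if and only if $\E\exp(-\omega^2t^2/2)\to\exp(-t^2/2)$ for all $t$, the expectation now being over $x$. Assumption R.13* implies this by bounded convergence. Conversely, taking $t^2=2$ and $t^2=4$ gives $\E\{\exp(-\omega^2)-\exp(-1)\}^2\to0$, and so R.13*.
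\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lev}]
We may assume $a=1+\epsilon/2\le2$. The matrix $(c_{is})=\Sigma^{-1}B$ has bounded absolute row and column sums, and $v_{ss}\le O_p(1/n)(\sum_i|c_{is}|\,\|\psi_i\|)^2$ uniformly in $s$. Also $\E\|\psi_i\|^{2a}\le Cp^a$. By H\"older's and Markov's inequalities,
\[
\sum_sv_{ss}^2\le\sum_sv_{ss}^a\le O_p(n^{-a})\sum_{s,i}|c_{is}|\,\|\psi_i\|^{2a}=O_p(n^{1-a}p^a)=o_p(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:exp} says that
\[
\Tn=Z_n+\{1+o_p(1)\}\,G^2/\sqrt{2p}+o_p(1),
\]
and $Z_n\overset{d}{\to}N(0,1)$ by Theorem \ref{thm:clt}. Under $H_0$, $G=0$. Under $H_1$, $G^2/n$ is bounded away from zero in probability, by R.3. Under $H_\ell$, $G^2/\sqrt{2p}\overset{p}{\to}\varkappa$.
\end{proof}

\section{Lemmas}

We use the following inequality of Talagrand (1996, Theorem 6.6). Let a finite random vector $X$ have independent coordinates in $[-1,1]$. If $\varphi$ is convex and $1$-Lipschitz, and $m$ is a median of $\varphi(X)$, then
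\[
\Pr(|\varphi(X)-m|\ge t)\le4\exp(-t^2/16)\qquad\text{for all }t>0 .
\]

\begin{lemma}\label{lem}
Let Assumption R.4 hold, and let $T\subset\mathbb{R}^d$ have diameter at most $n^C$. Let $F=F(\tau)$ be a matrix with $n$ columns, determined by $x$ and $C$-Lipschitz in $\tau$ for the spectral norm. Then, uniformly in $\tau\in T$,
\[
\big|\,\|Fz\|-\|F\|_F\big|=O_p(\sqrt N)\,(\|F\|+1/n).
\]
If $F$ is symmetric, then also $|z'Fz-\tr F|=O_p(\sqrt{nN})\,(\|F\|+1/n)$ uniformly.
\end{lemma}

\begin{proof}
First consider a family of at most $n^{Cd}$ matrices of norm at most one. Put $M=\{n/(d\log n)\}^{1/8}$, so that $nM^{-6}=M^2d\log n=N$. Choose $S$ so that the squared norms of the columns of $U$ beyond the $S$-th sum to at most one. Let $\bar\xi_s$ be $\xi_s\mathbf 1(|\xi_s|\le M)$ minus its mean for $s\le S$, and zero for $s>S$. With $\bar z=U\bar\xi$, the eighth moment bound gives
\[
\E\|z-\bar z\|^2\le CnM^{-6}+1\le CN .
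\]

The map $\bar\xi\mapsto\|FU\bar\xi\|$ is convex and $1$-Lipschitz, and $|\bar\xi_s|\le2M$. Let $m_F$ be a median of $\|F\bar z\|$. Talagrand's inequality and a union bound give
\[
\max_F\big|\,\|F\bar z\|-m_F\big|=O_p(M\sqrt{d\log n})=O_p(\sqrt N).
\]
The same inequality bounds the $L^2$ norm of $\|F\bar z\|-m_F$ by $CM$. Since $\|Fz\|$ has $L^2$ norm $\|F\|_F$, it follows that $|m_F-\|F\|_F|\le CM+C\sqrt N\le C\sqrt N$. Therefore
\[
\max_F\big|\,\|Fz\|-\|F\|_F\big|=O_p(\sqrt N).
\]
Multiplying by $\|Fz\|+\|F\|_F\le\|z\|+\sqrt n$ bounds the difference of the squares by $O_p(\sqrt{nN})$. A symmetric $F$ equals $F_1^2-F_2^2$, where $F_1$ and $F_2$ are the square roots of its positive and negative parts. Applying the last bound to these gives $\max_F|z'Fz-\tr F|=O_p(\sqrt{nN})$.

Now take an $n^{-2}$-net of $T$ with at most $n^{Cd}$ points, and apply these results to $F(\tau)/\|F(\tau)\|$ at the net points where $F(\tau)\ne0$. Moving from any $\tau$ to its nearest net point changes $\|F\|$, $\|F\|_F$, $\|Fz\|$, $\tr F$ and $z'Fz$ by $O_p(1/n)$, uniformly. This proves the lemma.
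\end{proof}

\end{document}
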